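# Conformal Set-Size Reduction as Information Gain: An Exact Identity and Optimal Calibration Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The amount by which a new feature shrinks conformal prediction sets is a natural measure of its value. Zhang and Bates (2026) bracketed this reduction between two generalized mutual informations, up to model error and a calibration error of order $n^{-1/2}$. We replace the bracket by an identity that holds for every score function, and we determine the size of the calibration error. The identity averages their information measure along a path on which the feature is revealed with increasing probability. In expectation, the calibration term can be removed at every sample size. With high probability, under a bounded-density condition and for accurate models, the calibration error for a feature carrying information $I$ is $O(I^{1/4}n^{-1/2}+n^{-2/3})$. We prove a matching lower bound. Finally, for the oracle APS score, an additional feature can enlarge the average set by a quarter of the label space, and this constant is sharp.

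## 1 Introduction

Split conformal prediction turns a fitted model into prediction sets with guaranteed coverage (Papadopoulos et al., 2002; Vovk et al., 2005). Since coverage is held fixed, two collections of features can be compared by the sizes of the sets they produce.

Zhang and Bates (2026) gave this comparison an information-theoretic meaning. They defined a family of conformal mutual informations $I_\lambda$ whose integral over $\lambda\in(0,1]$ is the Shannon mutual information. Their main theorem places the set-size reduction between two members of the family, up to model and calibration errors.

That theorem leaves three gaps. The two members can be far apart, even with perfect models and unlimited data. The bound on the calibration error is of order $n^{-1/2}$ however weak the feature is, so it can exceed the quantity being measured. For the APS score there is further slack, which does not vanish with $n$.

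We address these in turn. (i) We prove an exact formula for the set-size reduction, valid for all scores, whose expectation has no calibration term (Theorem 1 and Corollary 1). (ii) We find the optimal calibration error in the high-probability sandwich bound (Theorems 2 and 3). Under a density condition, this lowers the calibration size that resolves information $I$ from order $I^{-2}$ to order $I^{-3/2}$. (iii) We find the sharp worst-case slack for the oracle APS score (Theorem 4).

## 2 Preliminaries

The label $Y$ takes values in $\mathcal Y=\{1,\dots,K\}$. We compare base features $X^{(1)}=Z$ with augmented features $X^{(2)}=(X,Z)$. For any features $W$, the true conditional distribution of $Y$ is $p(\cdot\mid W)$. A *rule* based on $W$ is a set $\Gamma(W,U)\subseteq\mathcal Y$, where $U$ is auxiliary randomness independent of the data.

**Conformal entropy and information.** Following Zhang and Bates (2026), for $\lambda\in(0,1]$ let
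$$R_\lambda(\Gamma)=\mathbb E|\Gamma|+\tfrac1\lambda\,\mathbb P(Y\notin\Gamma),\qquad H_\lambda(Y\mid W)=\min_\Gamma R_\lambda(\Gamma),$$
where the minimum is over rules based on $W$. The conformal mutual information is
$$I_\lambda=H_\lambda(Y\mid X^{(1)})-H_\lambda(Y\mid X^{(2)})\ge0 .$$

**Conformal prediction.** Fix scores $s^{(i)}(X^{(i)},y,U)$ for $i=1,2$, and a shared calibration set $\mathcal D_{\rm cal}$ of size $n$. We assume $k=\lceil(1-\alpha)(n+1)\rceil\le n$. The set $\mathcal C^{(i)}$ contains the labels whose score is at most the $k$-th smallest calibration score. Conditionally on $\mathcal D_{\rm cal}$, define
$$S^{(i)}=\mathbb E|\mathcal C^{(i)}|,\qquad \varepsilon^{(i)}=\mathbb P(Y\notin\mathcal C^{(i)}),\qquad \Delta_\alpha=S^{(1)}-S^{(2)},\qquad \varepsilon^\Delta=\varepsilon^{(2)}-\varepsilon^{(1)} .$$

**Assumption 1.** The calibration and test points, including their auxiliary variables, are i.i.d., and each true-label score has an atomless distribution.

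For $n\ge2$, this is the usual assumption of almost surely distinct scores. It implies $\varepsilon^{(i)}\sim\mathrm{Beta}(n+1-k,k)$ (Vovk, 2012).

**The sandwich bound.** The *probability score* of a model $q$ is $-q(y\mid X^{(i)})$ (Sadinle et al., 2019). It gives $\mathcal C^{(i)}=\{y:q(y\mid X^{(i)})\ge\hat\lambda^{(i)}\}$ for a calibrated threshold $\hat\lambda^{(i)}$. For this score, put
$$I^{(i)}=I_{\hat\lambda^{(i)}},\qquad D^{(i)}=R_{\hat\lambda^{(i)}}(\mathcal C^{(i)})-H_{\hat\lambda^{(i)}}(Y\mid X^{(i)}).$$
The model error $D^{(i)}$ vanishes for the *oracle* model $q=p$.

**Proposition 1 (Zhang and Bates, 2026, Theorem 2).** *For the probability score with positive thresholds,*
$$I^{(2)}-D^{(2)}+\varepsilon^\Delta/\hat\lambda^{(2)}\;\le\;\Delta_\alpha\;\le\;I^{(1)}+D^{(1)}+\varepsilon^\Delta/\hat\lambda^{(1)} .$$

They bound the calibration terms in expectation by $\mathrm{Var}(1/\hat\lambda^{(i)})^{1/2}/\sqrt n$, and remark that smoothness assumptions give $O(1/n)$. With probability $1-\delta$, their bound is $\lambda_{\delta/2}^{-1}\sqrt{2\log(8/\delta)/n}$, where $\lambda_{\delta/2}$ is a high-probability lower bound on both thresholds.

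## 3 Exact Information Gain from Conformal Prediction

We first state the identity, then study the fluctuations around it, and then treat data processing and the APS score. Appendix A contains the proofs.

### 3.1 An identity for set-size reduction

We join the two prediction problems by a path.

**Definition 1 (Partially revealed features).** For $\theta\in[0,1]$, toss an independent coin with success probability $\theta$. The features $X^\theta$ consist of $Z$, the coin, and, on success, $X$. Let $F_\theta$ be the distribution function of $p(Y\mid X^\theta)$, and let $F_\theta^{-1}(\varepsilon)=\inf\{\lambda:F_\theta(\lambda)\ge\varepsilon\}$.

We also need a measure of model error that applies to any score.

**Definition 2 (Efficiency gap).** Let $L^{(i)}(\varepsilon)$ be the least expected size of a rule based on $X^{(i)}$ with miscoverage at most $\varepsilon$. The efficiency gap is $G^{(i)}=S^{(i)}-L^{(i)}(\varepsilon^{(i)})\ge0$.

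For the probability score, $G^{(i)}\le D^{(i)}$ (Appendix A.1). Unlike $D^{(i)}$, the gap depends only on the sets, so it is unaffected by a strictly increasing distortion of the predicted probabilities.

**Theorem 1 (Set-size identity).** *Let the two scores be arbitrary.*

*(a) Fix a calibration set with $\varepsilon^{(1)},\varepsilon^{(2)}\in(0,1)$. Let $\varepsilon_\theta=(1-\theta)\varepsilon^{(1)}+\theta\varepsilon^{(2)}$ and $\lambda_\theta=F_\theta^{-1}(\varepsilon_\theta)$, and define*
$$\bar I=\int_0^1I_{\lambda_\theta}\,d\theta,\qquad \frac1{\bar\lambda}=\int_0^1\frac{d\theta}{\lambda_\theta}.$$
*Then*
$$\Delta_\alpha=\bar I+G^{(1)}-G^{(2)}+\varepsilon^\Delta/\bar\lambda. \tag{1}$$
*Moreover, $j(\theta)=I_{\lambda_\theta}+\varepsilon^\Delta/\lambda_\theta$ is nonincreasing in $\theta$.*

*(b) Let $\hat\lambda_\theta$ be the threshold obtained by calibrating the oracle probability score on $n$ independent copies of $(X^\theta,Y)$, and let $J(\theta)=\mathbb E[I_{\hat\lambda_\theta}]$. Then $J$ is nonincreasing, and under Assumption 1,*
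$$\mathbb E[\Delta_\alpha]=\int_0^1J(\theta)\,d\theta+\mathbb E[G^{(1)}]-\mathbb E[G^{(2)}]. \tag{2}$$

Consider the oracle probability score under Assumption 1. Almost surely, $G^{(i)}=0$, $\lambda_0=\hat\lambda^{(1)}$ and $\lambda_1=\hat\lambda^{(2)}$. Equation (1) then says $\Delta_\alpha=\int_0^1j$, and Proposition 1 is the endpoint estimate $j(1)\le\int_0^1j\le j(0)$. By (2), $\mathbb E[\Delta_\alpha]$ and Shannon information are both exact averages of the profile $\lambda\mapsto I_\lambda$. Shannon information draws $\lambda$ uniformly, whereas set-size reduction draws $\theta$ uniformly and takes $\lambda=\hat\lambda_\theta$.

The argument behind (2) also removes the calibration term from the original bound, for arbitrary models and with no moment condition.

**Corollary 1 (Sandwich bound without calibration error).** *For the probability score under Assumption 1,*
$$\mathbb E[I^{(2)}]-\mathbb E[D^{(2)}]\;\le\;\mathbb E[\Delta_\alpha]\;\le\;\mathbb E[I^{(1)}]+\mathbb E[D^{(1)}].$$

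Theorem 1 also covers regression. One measures sets by a $\sigma$-finite measure, takes $p$ to be the conditional density, and lets $\lambda$ range over $(0,\infty)$. The same proof applies when the expected set sizes are finite.

### 3.2 Optimal calibration error for a single calibration set

Each $\varepsilon^{(i)}$ fluctuates on the scale $n^{-1/2}$. Because the calibration set is shared, these fluctuations largely cancel when the two predictors usually agree.

**Proposition 2 (Paired coverage bound).** *Let $d=\mathbb P(Y\in\mathcal C^{(1)}\triangle\,\mathcal C^{(2)}\mid\mathcal D_{\rm cal})$ and $\delta\in(0,1)$. Under Assumption 1, with probability at least $1-\delta$,*
$$(\varepsilon^\Delta)^2\le 18\,d\log(4/\delta)/n .$$

The next condition lets us bound the disagreement $d$ by the information and the model errors. It involves only the data distribution.

**Assumption 2.** The variable $p(Y\mid X,Z)$ has a Lebesgue density bounded by $M$.

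**Theorem 2 (Fast-rate sandwich bound).** *Under Assumptions 1 and 2, fix $\delta\in(0,1)$ and define*
$$r(\lambda)=\frac{24M^{1/3}}{\lambda}\Big(\frac{\log(4/\delta)}n\Big)^{2/3},\qquad \eta(Q,\lambda)=\max\big\{Q^{1/4}r(\lambda)^{3/4},\;r(\lambda)\big\}.$$
*With probability at least $1-\delta$, the following hold.*

*(a) For arbitrary scores,*
$$\big|\Delta_\alpha-(\bar I+G^{(1)}-G^{(2)})\big|\le\eta\big(\bar I+G^{(1)}+G^{(2)},\,\bar\lambda\big).$$

*(b) For the probability score, with $\eta^{(i)}=\eta(I^{(i)}+D^{(i)},\hat\lambda^{(i)})$,*
$$I^{(2)}-D^{(2)}-\eta^{(2)}\;\le\;\Delta_\alpha\;\le\;I^{(1)}+D^{(1)}+\eta^{(1)} .$$
*In particular, $\Delta_\alpha\ge-2D^{(2)}-r(\hat\lambda^{(2)})$.*

For oracle models, part (b) gives $\Delta_\alpha\ge I^{(2)}/2$ as soon as $I^{(2)}\ge3r(\hat\lambda^{(2)})$. This requires $n$ of order $(I^{(2)})^{-3/2}$, where the earlier bound requires order $(I^{(2)})^{-2}$. The exponents of $n$, $M$ and the information are all optimal.

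**Theorem 3 (Matching lower bound).** *Fix $\alpha\in(0,1/8]$. Let $M_n\ge13$ and $\iota_n>0$ satisfy $M_n\iota_n\to0$ and $nM_n\iota_n\to\infty$. For large $n$, there are binary problems whose oracle probability scores satisfy Assumptions 1 and 2 with $M=M_n$, and for which:*

- *each of $\hat\lambda^{(1)},\hat\lambda^{(2)},\bar\lambda$ tends to $1/4$ in probability;*
- *each of $I^{(1)},I^{(2)},\bar I$ equals $\iota_n+O_P(1/(nM_n))$;*
- *$(\Delta_\alpha-\iota_n)\big/\big((M_n\iota_n)^{1/4}n^{-1/2}\big)$ converges in distribution to $\mathcal N(0,8/5)$.*

*In particular, if $M_n=o(\sqrt n)$ and $\iota_n=M_n^{1/3}n^{-2/3}$, then*
$$\mathbb P\big(\Delta_\alpha\le-M_n^{1/3}n^{-2/3}\big)\to\Phi\big(-\sqrt{5/2}\big)>0.05 .$$

When $\iota_n\ge M_n^{1/3}n^{-2/3}$, these fluctuations have the order of the slack in Theorem 2, on both sides. Letting $M_n$ approach $\sqrt n$ shows that no uniform $o(n^{-1/2})$ bound survives if Assumption 2 is dropped.

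### 3.3 Data processing inequality

Let $Y\to(X,Z)\to(\tilde X,Z)$ be a Markov chain. Let $\tilde\Delta_\alpha$ be the set-size reduction obtained with $(\tilde X,Z)$ in place of $(X,Z)$, using any score.

**Corollary 2 (Data processing).** *If Assumption 1 holds for all three scores, then*
$$\mathbb E[\tilde\Delta_\alpha]\le\mathbb E[\Delta_\alpha]+\mathbb E[G^{(2)}].$$
*If also Assumption 2 holds and $s^{(2)}$ is a probability score, then with probability at least $1-\delta$,*
$$\tilde\Delta_\alpha\le\Delta_\alpha+2D^{(2)}+r(\hat\lambda^{(2)}).$$

### 3.4 The APS score

The APS score of a label $y$ is the total predicted probability of the labels ranked above $y$, plus $U$ times that of $y$, where $U\sim\mathrm{Unif}[0,1]$ (Romano et al., 2020). Ties in the ranking are broken at random. Zhang and Bates (2026) obtain APS bounds with a distribution-dependent slack that persists as $n\to\infty$. We show that such slack is necessary and find its worst-case size.

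**Theorem 4 (Sharp APS bound).** *For i.i.d. data and oracle APS scores, $G^{(i)}\le K/4$ almost surely. Hence*
$$\Big|\mathbb E[\Delta_\alpha]-\int_0^1J(\theta)\,d\theta\Big|\le\frac K4,\qquad \mathbb E[\Delta_\alpha]\ge-\frac K4 .$$
*For every $\alpha<1/2$ and $K>1/(1-2\alpha)$, some distribution has $\mathbb E[\Delta_\alpha]\to-(K-1)/4+\alpha/2$ as $n\to\infty$. The constant $1/4$ is therefore optimal in both inequalities.*

## 4 Related Work

Our starting point is Zhang and Bates (2026), who build on the decision-theoretic entropy of DeGroot (1962). The family $I_\lambda$, the divergence $D^{(i)}$, and the comparison of two predictors under a common loss are theirs. Earlier, Correia et al. (2024) bounded conditional entropy in terms of conformal set size.

The optimality of probability level sets is due to Sadinle et al. (2019); see also Vovk et al. (2016). Tibshirani et al. (2026) show that the oracle conformal predictor is optimal at every sample size among methods valid under exchangeability. That optimality already accounts for the sign $\mathbb E[\Delta_\alpha]\ge0$ in the oracle case, which we do not claim as new. For a single predictor, Dhillon et al. (2024) express the expected size through the score distribution, and Wang et al. (2026) derive limit laws for coverage and size. Our results concern the difference between two predictors and its value as an information measure.

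Several of our tools are classical. Lemma 1 is a form of the duality between risk curves and ROC curves (Reid and Williamson, 2011). Theorem 1 uses an envelope argument (Milgrom and Segal, 2002), and integration over an erasure probability is familiar from the area theorem of coding theory (Ashikhmin et al., 2004). Bounding disagreement by excess risk is the margin technique of Mammen and Tsybakov (1999). Clémençon and Vayatis (2007) used that technique to obtain $n^{-2/3}$ rates in a different problem with empirical quantile thresholds, namely learning to find the best instances.

## 5 Examples

**A bracket that spans the whole range.** Let $Z$ be constant, $Y$ uniform, and $X=Y$. Use the oracle probability score with random tie-breaking. Then $J(0)=K-1$ and $J(1)=0$, so the endpoints give only $0\le\mathbb E[\Delta_\alpha]\le K-1$. Along the path, $F_\theta^{-1}(\varepsilon)$ equals $1/K$ if $\theta\le1-\varepsilon$ and equals $1$ otherwise. Equation (2) gives the exact value $(K-1)k/(n+1)$.

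**One bit that enlarges APS sets.** Let $Z$ be constant and $X$ a fair bit. If $X=0$, set $Y=1$. If $X=1$, set $Y=1$ with probability $1-2\alpha$, and otherwise draw $Y$ uniformly from the remaining labels. This is the extremal distribution in Theorem 4. With $K=1000$, $\alpha=0.1$ and $n\to\infty$, revealing $X$ raises the average oracle APS size from $1$ to $250.7$.

## 6 Discussion

For the oracle probability score, expected set-size reduction is exactly an average of conformal mutual informations. For other scores, it differs from that average by exactly the difference of two expected efficiency gaps. Sharing the calibration set suppresses noise most strongly for weak features, where the reduction is hardest to measure.

**Limitations.** The information terms and efficiency gaps depend on the unknown distribution, and we do not estimate them. The fast rate requires Assumption 2, and its constants are not optimized. Like Zhang and Bates (2026), we average sizes over the test distribution, so a finite test set adds its own error.

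## Appendix A: Proofs

### A.1 Properties of conformal entropy

**Lemma 1 (Excess risk and duality).** *Fix features $W$, and let $\Gamma^*_\lambda=\{y:p(y\mid W)\ge\lambda\}$. Then $H_\lambda(Y\mid W)=\mathbb E\sum_y\min\{1,p(y\mid W)/\lambda\}$, and every rule $\Gamma$ based on $W$ satisfies*
$$R_\lambda(\Gamma)-H_\lambda(Y\mid W)=\frac1\lambda\,\mathbb E\sum_{y\in\Gamma\triangle\Gamma_\lambda^*}|p(y\mid W)-\lambda|. \tag{3}$$
*For $\varepsilon\in(0,1)$, the least expected size at miscoverage at most $\varepsilon$ is $\max_\lambda\{H_\lambda(Y\mid W)-\varepsilon/\lambda\}$. The maximum is attained at the $\varepsilon$-quantile of $p(Y\mid W)$.*

*Proof.* We have $R_\lambda(\Gamma)=1/\lambda+\mathbb E\sum_{y\in\Gamma}(1-p(y\mid W)/\lambda)$. This is minimized by $\Gamma^*_\lambda$, which gives the first two claims.

A rule with miscoverage at most $\varepsilon$ has $\mathbb E|\Gamma|\ge H_\lambda(Y\mid W)-\varepsilon/\lambda$ for every $\lambda$. Now let $\lambda$ be the $\varepsilon$-quantile, which is positive because $p(Y\mid W)>0$ almost surely. Then
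$$\mathbb P(p(Y\mid W)<\lambda)\le\varepsilon\le\mathbb P(p(Y\mid W)\le\lambda).$$
Some mixture of the rules $\{p>\lambda\}$ and $\{p\ge\lambda\}$ therefore has miscoverage exactly $\varepsilon$. By (3) its excess risk is zero, so it attains the bound. ∎

Write $\mathcal E^{(i)}_\lambda=S^{(i)}+\varepsilon^{(i)}/\lambda-H_\lambda(Y\mid X^{(i)})\ge0$ for the excess risk of $\mathcal C^{(i)}$. Lemma 1 gives $G^{(i)}=\min_\lambda\mathcal E^{(i)}_\lambda$. For the probability score, $D^{(i)}=\mathcal E^{(i)}_{\hat\lambda^{(i)}}\ge G^{(i)}$. Subtracting the two excess risks gives, for every $\lambda$,
$$\Delta_\alpha=I_\lambda+\mathcal E^{(1)}_\lambda-\mathcal E^{(2)}_\lambda+\varepsilon^\Delta/\lambda. \tag{4}$$
Equation (4) holds for any two rules based on $X^{(1)}$ and $X^{(2)}$.

### A.2 Theorem 1: Set-size identity

*Part (a).* Conditioning on the coin gives
$$F_\theta=(1-\theta)F_0+\theta F_1,\qquad H_\lambda(Y\mid X^\theta)=H_\lambda(Y\mid Z)-\theta I_\lambda .$$
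The condition $\lambda_\theta\le\lambda$ is equivalent to $F_\theta(\lambda)-\varepsilon_\theta\ge0$, whose left side is affine in $\theta$. Hence $\lambda_\theta$ is measurable in $\theta$ and lies between $\lambda_0$ and $\lambda_1$. The integrals in the statement are thus finite.

Define
$$f_\theta(\lambda)=H_\lambda(Y\mid X^\theta)-\varepsilon_\theta/\lambda=f_0(\lambda)-\theta\,(I_\lambda+\varepsilon^\Delta/\lambda),\qquad \phi(\theta)=\max_\lambda f_\theta(\lambda).$$
By Lemma 1, $\phi(\theta)=f_\theta(\lambda_\theta)$, $\phi(0)=L^{(1)}(\varepsilon^{(1)})$ and $\phi(1)=L^{(2)}(\varepsilon^{(2)})$. For all $\theta,\theta'$,
$$\phi(\theta')\ge f_{\theta'}(\lambda_\theta)=\phi(\theta)-(\theta'-\theta)j(\theta). \tag{5}$$
Applying (5) in both directions gives, for $\theta<\theta'$,
$$(\theta'-\theta)\,j(\theta')\le\phi(\theta)-\phi(\theta')\le(\theta'-\theta)\,j(\theta).$$
So $j$ is nonincreasing. Summing over finer and finer partitions yields
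$$\phi(\theta)-\phi(\theta')=\int_\theta^{\theta'}j. \tag{6}$$
Since $\Delta_\alpha=\phi(0)-\phi(1)+G^{(1)}-G^{(2)}$, this proves (1).

*Part (b).* The derivation of (6) is valid for any two levels in $(0,1)$. Taking both equal to $\varepsilon$ gives
$$L^{(1)}(\varepsilon)-L^{(2)}(\varepsilon)=\int_0^1I_{F_\theta^{-1}(\varepsilon)}\,d\theta, \tag{7}$$
with a nonnegative integrand that is nonincreasing in $\theta$.

Let $\beta\sim\mathrm{Beta}(n+1-k,k)$. Each $\varepsilon^{(i)}$ has the law of $\beta$. Whatever their joint law, linearity of expectation gives
$$\mathbb E[\Delta_\alpha]=\mathbb E\big[L^{(1)}(\beta)-L^{(2)}(\beta)\big]+\mathbb E[G^{(1)}]-\mathbb E[G^{(2)}].$$
The threshold $\hat\lambda_\theta$ is the $(n+1-k)$-th smallest of $n$ draws from $F_\theta$, so it has the law of $F_\theta^{-1}(\beta)$. Equation (7) and Tonelli's theorem now give (2) and the monotonicity of $J$. ∎

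### A.3 Corollary 1: Sandwich bound without calibration error

Let $\mu^{(i)}(\varepsilon)$ be the $\varepsilon$-quantile of $q(Y\mid X^{(i)})$. Since there are no atoms, $\mu^{(i)}(\varepsilon)>0$, and the rule $\{y:q(y\mid X^{(i)})\ge\mu^{(i)}(\varepsilon)\}$ has miscoverage exactly $\varepsilon$.

Apply (4) to these two rules, at $\lambda=\mu^{(1)}(\varepsilon)$ and at $\lambda=\mu^{(2)}(\varepsilon)$. Drop the nonnegative term $\mathcal E^{(2)}_\lambda$ in the first case and $\mathcal E^{(1)}_\lambda$ in the second. This gives the inequalities of Proposition 1 for the thresholds $\mu^{(i)}(\varepsilon)$, with $\varepsilon^\Delta=0$.

Now set $\varepsilon=\beta$ and take expectations. Each of $S^{(i)},I^{(i)},D^{(i)}$ is a function of the $i$-th threshold alone, and $\mu^{(i)}(\beta)$ has the law of $\hat\lambda^{(i)}$. Every term therefore has the same expectation as under the actual calibration. ∎

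### A.4 Proposition 2: Paired coverage bound

**Lemma 2 (Chernoff bound).** *Let $A$ and $B$ be independent, each binomial or a nonnegative integer constant. If $\sqrt{\mathbb EB}-\sqrt{\mathbb EA}\ge x>0$, then $\mathbb P(B\le A)\le e^{-x^2}$.*

*Proof.* For $s\ge0$,
$$\mathbb P(B\le A)\le\mathbb Ee^{s(A-B)}\le\exp\{(e^s-1)\mathbb EA+(e^{-s}-1)\mathbb EB\}.$$
Take $e^s=\sqrt{\mathbb EB/\mathbb EA}$, or let $s\to\infty$ if $\mathbb EA=0$. ∎

Transform each true-label score by its own distribution function. This gives a pair $(V,V')$ with uniform marginals. The calibration order statistics satisfy $V_{(k)}=1-\varepsilon^{(1)}$ and $V'_{(k)}=1-\varepsilon^{(2)}$. Put
$$a(v,w)=\mathbb P(V\le v,\,V'>w),\qquad b(v,w)=\mathbb P(V>v,\,V'\le w).$$
Then $b-a=w-v$. At $(v,w)=(V_{(k)},V'_{(k)})$, we have $a-b=\varepsilon^\Delta$ and $a+b=d$.

Condition on $V_{(k)}=v$. The $k-1$ calibration pairs with $V<v$ and the $n-k$ pairs with $V>v$ form two independent i.i.d. samples from the corresponding conditional laws. Let $A$ count the pairs of the first sample with $V'>w$. Let $B$ count the pairs of the second sample with $V'\le w$. These counts are independent, with
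$$A\sim\mathrm{Bin}\big(k-1,\,a/v\big),\qquad B\sim\mathrm{Bin}\big(n-k,\,b/(1-v)\big).$$
The number of calibration points with $V'\le w$ is $k-1-A+B$ or one more than this. Thus
$$\{B\le A-1\}\subseteq\{V'_{(k)}>w\}\subseteq\{B\le A\}. \tag{8}$$

*Step 1: Locating $V_{(k)}$.* Let $x=\sqrt{\log(4/\delta)}$ and
$$g(v)=\max\big\{\sqrt k-\sqrt{nv},\;\sqrt{n(1-v)}-\sqrt{n-k}\big\}.$$
This function is continuous and decreasing, with $g(1)\le0$. If $g(0)>x$, choose $v_0$ with $g(v_0)=x$. The event $V_{(k)}\le v_0$ says that a $\mathrm{Bin}(n,v_0)$ count is at least $k$. Equivalently, a $\mathrm{Bin}(n,1-v_0)$ count is at most $n-k$. Lemma 2 applies to at least one of these descriptions, so
$$\mathbb P\big(g(V_{(k)})>x\big)\le e^{-x^2}.$$
If $g(0)\le x$, this probability is zero.

*Step 2: Locating $V'_{(k)}$.* Condition on $V_{(k)}=v$, where $g(v)\le x$. The function
$$\psi(w)=\sqrt{nb(v,w)}-\sqrt{na(v,w)}$$
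is continuous and nondecreasing, with $\psi(v)=0$. We claim that $\psi(V'_{(k)})>3x$ has conditional probability at most $e^{-x^2}$.

This is immediate if $\psi(1)\le3x$. Otherwise choose $w$ with $\psi(w)=3x$. Since $a\le v$ and $b\le1-v$,
$$\sqrt{\mathbb EA}\le\sqrt{a/v}\,(\sqrt{nv}+x)\le\sqrt{na}+x,$$
$$\sqrt{\mathbb EB}\ge\sqrt{b/(1-v)}\,\big(\sqrt{n(1-v)}-x\big)\ge\sqrt{nb}-x .$$
Hence $\sqrt{\mathbb EB}-\sqrt{\mathbb EA}\ge x$. The event $\psi(V'_{(k)})>3x$ implies $V'_{(k)}>w$, so (8) and Lemma 2 prove the claim.

*Step 3: Combining the bounds.* Repeat both steps with the two scores exchanged. With probability at least $1-4e^{-x^2}=1-\delta$, we obtain $|\sqrt a-\sqrt b|\le3x/\sqrt n$ at $(V_{(k)},V'_{(k)})$. On this event,
$$(a-b)^2\le2(a+b)(\sqrt a-\sqrt b)^2\le18\,d\,x^2/n. \qquad ∎$$

### A.5 Theorem 2: Fast-rate sandwich bound

**Lemma 3 (Disagreement bound).** *Let $\Sigma_\lambda=I_\lambda+\mathcal E^{(1)}_\lambda+\mathcal E^{(2)}_\lambda$. Under Assumption 2, $d^2\le8M\lambda\Sigma_\lambda$ for every calibration set and every $\lambda\in(0,1]$.*

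*Proof.* Regard both predictors as rules based on $X^{(2)}$. Their excess risks over $H_\lambda(Y\mid X^{(2)})$ are $I_\lambda+\mathcal E^{(1)}_\lambda$ and $\mathcal E^{(2)}_\lambda$. Let $E_i=\{Y\in\mathcal C^{(i)}\triangle\Gamma^*_\lambda\}$ and $d_i=\mathbb P(E_i)$. By (3) and $p\le1$, the $i$-th excess risk is at least
$$\frac1\lambda\,\mathbb E\big[\,|p(Y\mid X^{(2)})-\lambda|\,\mathbf 1_{E_i}\big]\ge\frac1\lambda\int_0^\infty(d_i-2Ms)_+\,ds=\frac{d_i^2}{4M\lambda}.$$
Finally, $d^2\le(d_1+d_2)^2\le2d_1^2+2d_2^2$. ∎

Work on the event of Proposition 2. Since $8\cdot18^2\le24^3/5$, Lemma 3 gives
$$(\varepsilon^\Delta)^4/\lambda\le\tfrac15\,r(1)^3\,\Sigma_\lambda\qquad\text{for all }\lambda\in(0,1]. \tag{9}$$
For $z,Q\ge0$, we will use the implication
$$z^4\le\tfrac15\,r(\lambda)^3(3Q+2z)\quad\Longrightarrow\quad z\le\eta(Q,\lambda). \tag{10}$$
It follows from $3Q+2z\le5\max\{Q,z\}$.

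*Part (a).* Put $Q=\bar I+G^{(1)}+G^{(2)}$ and $z=|\varepsilon^\Delta|/\bar\lambda$. We have $\mathcal E^{(1)}_\lambda=S^{(1)}-f_0(\lambda)$ and $\mathcal E^{(2)}_\lambda=S^{(2)}-f_1(\lambda)$. The equality in (5), together with (6), gives
$$\mathcal E^{(1)}_{\lambda_\theta}=G^{(1)}+\int_0^\theta j-\theta j(\theta),\qquad \mathcal E^{(2)}_{\lambda_\theta}=G^{(2)}+(1-\theta)j(\theta)-\int_\theta^1j .$$
Integrating over $\theta$ and using $\int_0^1|j|\le\bar I+z$, we get
$$\int_0^1\Sigma_{\lambda_\theta}\,d\theta=Q+2\int_0^1(1-2\theta)j(\theta)\,d\theta\le3Q+2z .$$
Now integrate (9) along $\lambda=\lambda_\theta$ and divide by $\bar\lambda^3$. The result is the hypothesis of (10) at $\bar\lambda$. Thus $z\le\eta(Q,\bar\lambda)$, and (1) proves the claim.

*Part (b), upper bound.* Put $\lambda=\hat\lambda^{(1)}$, $Q=I^{(1)}+D^{(1)}$ and $z=|\varepsilon^\Delta|/\lambda$. By (4),
$$\Delta_\alpha\le Q+z-\mathcal E^{(2)}_\lambda .$$
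If $\mathcal E^{(2)}_\lambda\ge z$, we are done. Otherwise $\Sigma_\lambda\le Q+z$, and (9) and (10) give $z\le\eta^{(1)}$.

*Part (b), lower bound.* Put $\lambda=\hat\lambda^{(2)}$, $Q=I^{(2)}+D^{(2)}$ and $z=|\varepsilon^\Delta|/\lambda$. By (4),
$$\Delta_\alpha\ge I^{(2)}-D^{(2)}-z+\mathcal E^{(1)}_\lambda .$$
If $\mathcal E^{(1)}_\lambda\ge z$, we are done. Otherwise $\Sigma_\lambda\le Q+z$, and so $z\le\eta^{(2)}$.

Finally, $\eta^{(2)}\le\max\{Q,r(\lambda)\}\le Q+r(\lambda)$. This gives $\Delta_\alpha\ge-2D^{(2)}-r(\lambda)$. ∎

### A.6 Theorem 3: Matching lower bound

We suppress the index $n$ and set
$$\sigma=100\alpha/M<1,\qquad h=\sqrt{M\iota}/(5\alpha).$$
Then $h\to0$, $\sqrt n\,h\to\infty$ and $\iota=\alpha\sigma h^2/4$.

*Construction.* Each point is of type I or type II, and $Z$ records the type.

- Type I has probability $1-8\alpha$. Here $X=0$, the feature $Z$ records $\pi\sim\mathrm{Unif}[2/5,3/5]$, and $Y=1$ with probability $\pi$.
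- Type II has probability $8\alpha$. Here $X\in[-1,1]$, and $(X,Y)$ has sub-probability density $\alpha$ at $(x,1)$ and $\alpha(3+\sigma x)$ at $(x,2)$. Let $\xi$ be an independent sign with $\mathbb P(\xi=1)=3/4$. The feature $Z$ records $T$, where $T=X$ if $|X|>h$ and $T=\xi X/2$ otherwise.

Let $E$ be the event that the point has type II and $Y=1$, so $\mathbb P(E)=2\alpha$. Given $E$, the variable $X$ is uniform on $[-1,1]$, and $T$ is symmetric with density $1$ on $[-h/2,h/2]$. Moreover, $\mathbb E[X\mid T,E]=T$, because $\mathbb E\xi=1/2$ and $\xi X$ is independent of $\xi$ given $E$. On type II points, therefore,
$$p(1\mid X,Z)=\frac1{4+\sigma X},\qquad p(1\mid Z)=\frac1{4+\sigma T}.$$

Both true-label probabilities are atomless. They lie in $[1/5,1/3]$ on $E$, in $[2/5,3/5]$ on type I points, and in $[2/3,4/5]$ otherwise. On these three intervals, the density of $p(Y\mid X,Z)$ is at most $25\alpha/\sigma$, $6$ and $100\alpha/\sigma=M$, respectively. Both assumptions hold.

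*Information terms.* For $|t|\le h/2$, let $\lambda(t)=1/(4+\sigma t)$. Then
$$F_\theta(\lambda(t))=\alpha\big(1-(2-\theta)t\big).$$
In the formula for $H_\lambda$ from Lemma 1, only label $1$ on type II points contributes to $I_{\lambda(t)}$. If $N$ is uniform on $[-c,c]$ and $|t|\le c$, then $\mathbb E\min(N,t)=-(c-t)^2/(4c)$. Hence
$$\begin{aligned}I_{\lambda(t)}&=2\alpha\sigma\,\mathbb E[\min(T,t)-\min(X,t)\mid E]\\&=2\alpha\sigma h\Big(\frac{(h-t)^2}{4h}-\frac{(h/2-t)^2}{2h}\Big)=\iota-\frac{\alpha\sigma t^2}2 .\end{aligned}$$

The Beta law gives $\varepsilon^{(i)}=\alpha+O_P(n^{-1/2})$, and $n^{-1/2}=o(h)$. So, with probability tending to one, $\lambda_\theta=\lambda(t_\theta)$ for all $\theta$, where $\sup_\theta|t_\theta|=O_P(n^{-1/2})$. This proves the first two assertions. By (1),
$$\Delta_\alpha=\iota+O_P(1/n)+(4+o_P(1))\,\varepsilon^\Delta. \tag{11}$$

*Limit law.* We use the notation of Appendix A.4. At $v=w=1-\alpha$, the two rules disagree on the true label exactly on $E\cap\{|X|\le h,\ \xi=-1\}$, up to a null set. At that point, $a+b$ equals $d_0=\alpha h/2$.

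Fix $x\in\mathbb R$ and $C>0$. Condition on $V_{(k)}=v$ with $|v-(1-\alpha)|\le C/\sqrt n$, and take $w=v+x\sqrt{d_0/n}$. The following estimates are uniform in such $v$. The function $a+b$ is $1$-Lipschitz in each argument, so $a+b=d_0(1+o(1))$. Both $(k-1)/v$ and $(n-k)/(1-v)$ equal $n+O(\sqrt n)$. Since $b-a=w-v$ and $d_0\to0$,
$$\mathbb E[B-A]=x\sqrt{nd_0}+O(\sqrt n\,d_0)=(x+o(1))\sqrt{nd_0},$$
$$\mathrm{Var}(B-A)=(1+o(1))\,nd_0\to\infty .$$
The Berry–Esseen theorem and (8) give $\mathbb P(V'_{(k)}>w\mid V_{(k)}=v)\to\Phi(-x)$.

Because $\sqrt n\,(V_{(k)}-1+\alpha)$ is tight, it follows that $\varepsilon^\Delta/\sqrt{d_0/n}$ converges in distribution to $\mathcal N(0,1)$. We have $16d_0=\frac85\sqrt{M\iota}$ and $1/n=o(\sqrt{d_0/n})$, so (11) gives the stated limit.

If $M=o(\sqrt n)$ and $\iota=M^{1/3}n^{-2/3}$, then both growth conditions hold and $(M\iota)^{1/4}n^{-1/2}=\iota$. Hence $\Delta_\alpha/\iota$ converges in distribution to $\mathcal N(1,8/5)$, which gives the last claim. ∎

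### A.7 Corollary 2: Data processing

Take $(\tilde X,Z)$ as the base features and $X$ as the added feature, keeping the score $s^{(2)}$. The set-size reduction in this comparison is $\Delta_\alpha-\tilde\Delta_\alpha$. The Markov property gives $p(\cdot\mid X,\tilde X,Z)=p(\cdot\mid X,Z)$, so $G^{(2)}$, $D^{(2)}$ and $M$ are unchanged. The first claim follows from (2), since $J\ge0$ and the base efficiency gap is nonnegative. The second is the last assertion of Theorem 2(b). ∎

### A.8 Theorem 4: Sharp APS bound

Fix $i$, and write $W=X^{(i)}$ and $\varepsilon=\varepsilon^{(i)}$. Given $W$, the oracle APS score of $Y$ is uniform on $[0,1]$. Thus Assumption 1 holds, $\varepsilon\in(0,1)$ almost surely, and $\mathcal C^{(i)}$ has conditional miscoverage $\varepsilon$ at every input. At each input, it is a level set of $p(\cdot\mid W)$ randomized at the boundary. By Lemma 1 applied conditionally, it has the least conditional expected size among rules with conditional miscoverage at most $\varepsilon$, as observed by Romano et al. (2020).

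*Upper bound.* Let $\Gamma$ attain $L^{(i)}(\varepsilon)$, and let $m(W)=\mathbb P(Y\notin\Gamma\mid W)$, so that $\mathbb E\,m(W)\le\varepsilon$. Wherever $m(W)>\varepsilon$, replace $\Gamma$ by $\mathcal Y$ with probability $1-\varepsilon/m(W)$. The new rule has conditional miscoverage at most $\varepsilon$, so its expected size is at least $S^{(i)}$. The inequality $(m-2\varepsilon)^2\ge0$ gives $1-\varepsilon/m\le m/(4\varepsilon)$. Therefore
$$G^{(i)}\le K\,\mathbb E\Big[\Big(1-\frac{\varepsilon}{m(W)}\Big)\mathbf 1\{m(W)>\varepsilon\}\Big]\le\frac{K\,\mathbb E\,m(W)}{4\varepsilon}\le\frac K4 .$$
The two inequalities of the theorem follow from (2).

*Sharpness.* Use the second example of Section 5. The condition on $K$ makes label $1$ the most likely label at every input. At miscoverage $\alpha$, the APS set without $X$ is $\{1\}$. With $X$, its expected size is $1-\alpha$ when $X=0$ and $1+(K-1)/2$ when $X=1$.

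These sizes are bounded continuous functions of the miscoverage level, and $\varepsilon^{(i)}\to\alpha$ in probability. Hence
$$\mathbb E[\Delta_\alpha]\to1-\frac{1-\alpha}2-\frac12\Big(1+\frac{K-1}2\Big)=-\frac{K-1}4+\frac\alpha2 .$$
Since $J\ge0$, letting $K\to\infty$ shows that neither inequality holds with a constant smaller than $1/4$. ∎
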